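\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,geometry,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbbm 1}
\newcommand{\esum}{\sideset{}{^*}\sum}

\begin{document}

\title{\bfseries Dimension-Free Limits on Robustness to\\ Semantic Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
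\maketitle

\begin{abstract}
In a semantic adversarial attack, a proxy model decides which rewrites of a text
count as paraphrases, and the attacker seeks a paraphrase that changes the
prediction of a target model. The existing geometric theory of this setting is
local and treats a fixed pair of embeddings. This paper asks how much a proxy can
protect when neither model is restricted. We assume only that random rewrites come
from a reversible Markov chain satisfying a logarithmic Sobolev inequality. We
prove that every proxy accepting a constant fraction of the rewrites determines one
embedding, of bounded dimension, that approximates all robust classifiers at once:
the squared distance from any classifier to the linear readouts of this embedding
is at most its attackability plus $\epsilon$. The dimension depends only on
$\epsilon$, the acceptance rate, and the product $\tau$ of the rewriting time and
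the log-Sobolev constant. Hence only boundedly many uncorrelated tasks can be
robust under one proxy, and the others are broken by a bounded number of random
rewrites. This number, and the number of binary features needed to describe all
robust classifiers, are both $\exp(\Theta(1/\tau))$. We also prove that failure of
a bounded random search certifies worst-case robustness, after a small correction
of the classifier and one small pruning of the proxy that serves all classifiers.
The results follow from a regularity theorem for arbitrary subgraphs of a
log-Sobolev Markov kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

Accurate classifiers can often be made to err by changes to their input that a
person would regard as immaterial \citep{szegedy}. For text, the permitted changes
are those that preserve meaning \citep{alzantot,jin}, and in practice preservation
of meaning is decided by a second model. A rewrite is admitted if a \emph{proxy}
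embedding places it close to the original, and it is an attack if the
\emph{target} classifier labels it differently. Attacks of this kind succeed
against financial sentiment classifiers even when the proxy is a strong one
\citep{turetken}.

\citet{source} formalised this two-model threat. For a given proxy and target, and
within a smooth local chart of paraphrases, they show that first-order
vulnerability is governed by a generalised eigenvalue of the two pullback metrics.
Their work raises two questions that a local analysis cannot settle. The first is
whether the disagreement between the models can be removed: could a sufficiently
large and well-designed proxy make classifiers for many different tasks robust at
once? The second is what can be concluded when a finite search finds no attack.
Their guarantee for random search needs a number of candidates exponential in the
chart dimension, and it does not apply to discrete samplers.

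We answer both questions in a discrete model without charts or derivatives. The
proxy and the target are arbitrary. The only structure lies in the generator of
random rewrites, a reversible Markov chain with log-Sobolev constant $\rho$ that is
run for time $t$. The standard example repeatedly masks a word and refills it from
its conditional law. Our bounds depend on the generator only through $\tau=\rho t$,
which for independent or weakly dependent words does not deteriorate with the
length of the text.

The answer to the first question is no. For each proxy there is an embedding
$\Psi$, of dimension bounded in terms of $\tau$, $\epsilon$ and the acceptance
rate, such that every $\pm1$-valued classifier $f$ satisfies
\[
 \text{attackability of }f\ \geq\ \min_w\E\,(f-w^\top\Psi)^2-\epsilon .
\]
The attack in this inequality merely tries a bounded number of random rewrites. The
designer of a proxy can choose which features to protect, but enlarging the proxy
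does not raise the bound on their number. The answer to the second question is
positive. Once an $\epsilon$-mass of accepted pairs has been discarded,
independently of the target, every classifier that survives a bounded random search
is $\epsilon$-close to one that survives exhaustive search about as often.

The closest work on adversarial examples derives their inevitability from
concentration of measure \citep{fawzi,mahloujifar}. There the attacker may use a
whole metric ball, and only nearly constant classifiers are robust. For a Markov
generator whose rewrites are all accepted, the corresponding fact is reverse
hypercontractivity \citep{borell,mos}. These conclusions fail once a proxy may veto
rewrites, since it can veto exactly those that flip a chosen classifier. We show
that the failure is confined to a space of bounded dimension. In combinatorics,
\citet{dfr} and \citet{fr} prove container and removal theorems for sparse vertex
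sets in powers of a fixed graph. Theorems~\ref{thm:regularity}
and~\ref{thm:search} have a similar form, but they allow an arbitrary subset of the
edges and need no product structure.

Our results also differ from the known complexity bounds for robust classifiers.
Covering the proxy sphere, in the manner of \citet{xu}, gives a dimension
exponential in that of the proxy. For texts of $L$ independent binary choices and a
proxy that accepts almost every rewrite, low-degree approximation \citep{kos} gives
dimension $L^{O(1/t)}$. The optimal robust learning rates of \citet{montasser} and
\citet{hanneke} allow any perturbation sets and any distribution, but are relative
to a class of finite VC dimension. Our bounds involve neither the proxy dimension,
nor the length, nor a hypothesis class.

The paper is organised as follows. Section~\ref{sec:setup} defines the model.
Section~\ref{sec:regularity} gives the regularity theorem on which the other
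results rest. Section~\ref{sec:uniform} derives the common representation of robust
classifiers and its consequences for attackability and learning.
Section~\ref{sec:search} treats certification by finite search,
Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:discussion}
discusses limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Setup}\label{sec:setup}

Let $\X$ be a finite set of texts and $\mu$ a distribution on $\X$ with full
support. A \emph{classifier} is any map $f:\X\to\{-1,+1\}$. Expectations, norms and
inner products of functions on $\X$ refer to $\mu$ unless another measure is
indicated. Logarithms are natural, and $C$ denotes a universal constant that may
change from line to line.

Following \citet{source}, a proxy $e_P:\X\to S^{d_P-1}$ and a budget $\eta$ admit
$x'$ as a paraphrase of $x$ when $\|e_P(x)-e_P(x')\|_2\leq\eta$. We retain only the
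resulting relation.

\begin{definition}[Semantic judge]
A \emph{judge} is a symmetric relation $\J\subseteq\X\times\X$ containing the
diagonal. Pairs in $\J$ are \emph{accepted}, and
$\mathcal N(x):=\{x':(x,x')\in\J\}$.
\end{definition}

\begin{remark}[Judges are proxies of unrestricted dimension]\label{rem:proxy}
Every judge arises from a proxy, at any prescribed $\eta\in(0,\sqrt2)$. If $M$ is
the adjacency matrix of the rejected pairs, then
$(1-\eta^2/2)\mathbf 1\mathbf 1^\top+(\eta^2/2)(I-M/|\X|)$ is positive semidefinite
with unit diagonal. It is the Gram matrix of unit vectors whose distances are at
most $\eta$ precisely on $\J$.
\end{remark}

\subsection{Paraphrase Generation Model}

Rewrites are proposed by a continuous-time Markov chain on $\X$ with jump rates
$Q(z,z')$, where $\mu(z)Q(z,z')$ is symmetric. The chain need not preserve meaning,
since that is for the judge to decide. Write
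\[
 \mathcal L\phi(z):=\sum_{z'}Q(z,z')\bigl(\phi(z')-\phi(z)\bigr),\qquad
 P_s:=e^{s\mathcal L},\qquad
 \mathcal E(\phi):=-\langle\phi,\mathcal L\phi\rangle .
\]
Our standing assumption is the logarithmic Sobolev inequality
\begin{equation}\label{eq:lsi}
 \rho\,\Ent(\phi^2)\leq\mathcal E(\phi)\qquad\text{for all }\phi:\X\to\R,
\end{equation}
where $\rho>0$ and $\Ent(u):=\E[u\log u]-\E u\log\E u$. It implies that the chain
is irreducible, and that
\begin{equation}\label{eq:hyper}
 \|P_s\phi\|_q\leq\|\phi\|_2\qquad\text{whenever }2\leq q\leq1+e^{4\rho s};
\end{equation}
see \citet{gross} and \citet[Theorem~3.5]{dsc}. Fix a rewriting time $t>0$ and let
$(X_s)_{0\leq s\leq t}$ be the stationary chain. We call $X:=X_0$ the text and
$X':=X_t$ its random rewrite. The \emph{strength} of the generator is
\[
 \tau:=\rho t .
\]
Decreasing $\rho$ if necessary, we assume $\tau\leq1$.

For example, let a text consist of $L$ independent slots, let every word available
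in a slot have probability at least $p\leq1/2$, and resample each slot at unit
rate. Then \eqref{eq:lsi} holds with $\rho=1/(C\log(1/p))$ for every $L$, and with
$\rho=1/2$ for uniform binary slots \citep{dsc}. Constants independent of $L$ are
also known for dependent slots under mixing conditions \citep{sz}.

\subsection{Attackability}

The judge and the generator together define the operator
\[
 T\phi(x):=\E\bigl[\one_\J(X,X')\,\phi(X')\mid X=x\bigr],
\]
which is self-adjoint on $L^2(\mu)$. Thus $T\one_A(x)$ is the probability that a
rewrite of $x$ is accepted and lies in $A$. Put
\[
 a:=T\one_\X,\qquad \alpha:=\E a,\qquad \nu(x):=a(x)\mu(x)/\alpha .
\]
Here $a>0$, $\alpha$ is the \emph{acceptance rate}, and $\nu$ is the law of the
text given that its rewrite is accepted. The total variation distance between $\nu$
and $\mu$ is at most $1-\alpha$, and $\nu=\mu$ when $a$ is constant. The weighting
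is needed because every classifier is robust at a text that has no accepted
paraphrase other than itself.

\begin{definition}[Worst-case and finite-search attackability]
For a classifier $f$, let $p_f(x):=T\one_{\{f\neq f(x)\}}(x)$ be the probability
that one rewrite of $x$ is an accepted flip. Define
\[
 \A^\mu(f):=\mu\{x:\exists\,x'\in\mathcal N(x),\ f(x')\neq f(x)\},\qquad
 \A^\mu_K(f):=\E_\mu\bigl[1-(1-p_f)^K\bigr].
\]
Define $\A^\nu(f)$ and $\A^\nu_K(f)$ by replacing $\mu$ with $\nu$. The judge is
shown as a second argument when necessary.
\end{definition}

The quantity $\A_K$ is the success rate of the black-box attack that tries $K$
independent rewrites, so $\A_K\leq\A$. Neither quantity involves a linearisation.

\section{Regularity of Semantic Neighbourhoods}\label{sec:regularity}

For $A\subseteq\X$, consider the set of texts from which an accepted rewrite can
reach $A$. There are $2^{|\X|}$ choices of $A$. We show that these neighbourhoods
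can nevertheless all be described by one bounded list of binary features. The
starting point is the weak regularity lemma of \citet{fk}, applied to the law of
$(X,X')$.

\begin{lemma}[Weak regularity]\label{lem:weak}
Let $\kappa\in(0,1)$ and $n_0:=\lceil32/\kappa^2\rceil$. There are a map
$c:\X\to\{0,1\}^{n_0}$ and, for each value $b$ of $c$, a function
$r_b:\X\to[0,1]$ that depends only on $c$, such that the operator
$\widetilde T\phi(x):=P_t(r_{c(x)}\phi)(x)$ satisfies
\[
 \E|T\phi-\widetilde T\phi|\leq\kappa\qquad\text{for all }\phi:\X\to[-1,1].
\]
\end{lemma}

If $X$ and $X'$ were independent, $\widetilde T\one_A$ would be a function of $c$
and nothing more would be needed. Here they are strongly dependent. Reverse
hypercontractivity within the cells of $c$ does not help, because the cells can
have measure $2^{-n_0}$, far below the error $\kappa$. We instead pass to a
logarithmic scale and look at an intermediate time. For $m\geq1$ and $v\in[0,1]$
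let $\Lambda(v):=m^{-1}\log(1+(e^m-1)v)$, and define
\begin{equation}\label{eq:gh}
 g^A_{b,s}:=\Lambda\bigl(P_{t-s}(r_b\one_A)\bigr),\qquad
 h_A(x):=\frac1t\int_0^t\bigl(P_s\,g^A_{c(x),s}\bigr)(x)\,ds .
\end{equation}
These functions take values in $[0,1]$. Since $v\leq\Lambda(v)\leq e^mv$,
\begin{equation}\label{eq:sandwich}
 \widetilde T\one_A\leq h_A\leq e^m\,\widetilde T\one_A .
\end{equation}
The central estimate bounds the mutual information, denoted $I(\cdot\,;\cdot)$,
between the text and noisy readings of any number of the functions $h_A$.

\begin{proposition}[Information bound]\label{prop:info}
Let $k\geq1$ be an integer and $m:=k^2/\tau$. For sets $A_1,\ldots,A_n\subseteq\X$,
let $Z_j:=h_{A_j}(X)+\xi_j$, where the $\xi_j$ are standard normal, independent of
each other and of $X$. Then
\[
 I(X;Z_1,\ldots,Z_n)\leq\frac{2kn_0}{\tau}+\frac nk .
\]
\end{proposition}

The coefficient of $n$ does not depend on $n_0$. We may therefore choose $m$ first
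and take $\kappa$ much smaller than $e^{-m}$ afterwards. A greedy selection, as in
the pinning arguments of \citet{montanari}, \citet{rt} and \citet{eam}, then finds
boundedly many $h_{A_j}$ that predict all the others. This step is related in
spirit to the decomposition of measures into concentrated pieces by \citet{austin}.

\begin{theorem}[Regularity of semantic neighbourhoods]\label{thm:regularity}
There is a universal constant $C$ with the following property. Let
$\epsilon\in(0,1/2]$ and
$N=N(\tau,\epsilon):=\lceil\exp(C/(\tau\epsilon^6))\rceil$. For every judge there
is a map $\chi:\X\to\{0,1\}^N$ such that, for every $A\subseteq\X$, some union
$U(A)$ of level sets of $\chi$ satisfies
\begin{equation}\label{eq:container}
 \mu\bigl(\{T\one_A\geq\epsilon\}\setminus U(A)\bigr)
 +\mu\bigl(\{T\one_A\leq1/N\}\cap U(A)\bigr)\leq\epsilon .
\end{equation}
\end{theorem}

In other words, up to a set of measure $\epsilon$, the set $U(A)$ contains the
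texts that reach $A$ easily and omits those that almost never reach it.

\section{Uniform Attackability over All Classifiers}\label{sec:uniform}

The functions of $N$ bits form a space of dimension $2^N$. One application of $T$
reduces this to a polynomial in $N$, by the argument behind the level-$d$
inequalities of Boolean analysis \citep{kkl}.

\begin{lemma}[Smoothing reduces dimension]\label{lem:rank}
Let $\chi:\X\to\{0,1\}^N$ and $\sigma\in(0,1/2]$. There is a subspace
$\mathcal V\subseteq L^2(\mu)$ of dimension at most
$(N/\sigma)^{C/(\tau\sigma^4)}$ such that $Tg$ is within distance $\sigma$ of
$\mathcal V$ whenever $g:\X\to[-1,1]$ is a function of $\chi$.
\end{lemma}

The following is the main result of the paper.

\begin{theorem}[Common representation of robust classifiers]\label{thm:main}
Let $\J$ be a judge with acceptance rate $\alpha$, and let $\epsilon\in(0,1)$.
There are integers
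\[
 N,K\leq\exp\left(\frac{C}{\tau(\alpha\epsilon)^{6}}\right),\qquad
 D\leq\exp\left(\frac{C}{\tau^2(\alpha\epsilon)^{14}}\right),
\]
and maps $\chi:\X\to\{0,1\}^N$ and $\Psi:\X\to\R^D$, such that every classifier $f$
satisfies
\begin{align}
 \min_{h:\{0,1\}^N\to\R}\E_\nu(f-h\circ\chi)^2&\leq\A^\nu_K(f)+\epsilon,
 \label{eq:bits}\\
 \min_{w\in\R^D}\E_\nu(f-w^\top\Psi)^2&\leq\A^\nu_K(f)+\epsilon.
 \label{eq:linear}
\end{align}
\end{theorem}

The maps $\chi$ and $\Psi$ are fixed before the target is chosen. If $\Pi_\Psi$ is
the orthogonal projection in $L^2(\nu)$ onto the span of the coordinates of $\Psi$,
then \eqref{eq:linear} gives
\begin{equation}\label{eq:projection}
 1-\A^\nu(f)\leq1-\A^\nu_K(f)\leq\|\Pi_\Psi f\|_{L^2(\nu)}^2+\epsilon .
\end{equation}
No sound certificate, whether based on eigenvalues, Lipschitz constants or
smoothing, can therefore certify $f$ on more inputs than the right-hand side
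allows. A space of bounded dimension captures few uncorrelated functions, and this
gives an inevitability theorem for the two-model setting.

\begin{corollary}[Most tasks and most readouts are attackable]\label{cor:attack}
Let $K$ and $D$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If the classifiers $f_1,\ldots,f_n$ are orthogonal in $L^2(\mu)$, then
\[
 \frac1n\sum_{j=1}^n\A^\nu_K(f_j)\geq1-\epsilon-\frac D{\alpha n}.
\]
\item[(b)] Let $e_M:\X\to\R^{d_M}\setminus\{0\}$ be any target embedding, and let
$1/d_{\rm eff}$ be the mean squared cosine between the embeddings of two
independent texts from $\mu$. For $w$ uniform on the unit sphere,
\[
 \E_w\,\A^\nu_K\bigl(\sign(w^\top e_M)\bigr)
 \geq1-\epsilon-\frac1\alpha\sqrt{\frac D{d_{\rm eff}}} .
\]
\end{enumerate}
\end{corollary}

Both statements hold for proxies designed with full knowledge of the tasks or of
the target embedding. The same representation also limits the number of labels
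needed for robust learning. Let $(X,Y)$ be a labelled example with $X\sim\nu$ and
$Y\in\{-1,+1\}$, and define the robust risk
$R(f):=\PP\{\exists\,x'\in\mathcal N(X):f(x')\neq Y\}$.

\begin{corollary}[Robust learning without a hypothesis class]\label{cor:learn}
There is a learning rule, depending on $\epsilon$, the judge and the generator but
not on the conditional law of $Y$, whose output $\hat f$ on $n$ independent
examples satisfies, with probability at least $1-\beta$,
\[
 R(\hat f)\leq4\min_{f:\X\to\{-1,+1\}}R(f)+2\epsilon
 +C\sqrt{\frac{D+\log(1/\beta)}n}.
\]
\end{corollary}

\section{Finite Paraphrase Search}\label{sec:search}

A failed search shows only that accepted flips are rare, a property studied as
probabilistic robustness \citep{robey}. Worst-case robustness requires that there
be none. For a single classifier one could close the gap by deleting its rare flips
from the judge. But the judge must serve every target, and the union of these
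deletions may contain almost every accepted pair. The next theorem shows that a
single small deletion is enough if each classifier may be slightly corrected.

\begin{theorem}[Bounded search certifies robustness after pruning]\label{thm:search}
For all $\tau\in(0,1]$ and $\epsilon\in(0,1)$ there is an integer
$K=K(\tau,\epsilon)$ with the following property. For every generator of strength
$\tau$ and every judge $\J$, there is a judge $\J'\subseteq\J$ with
$\PP\{(X,X')\in\J\setminus\J'\}\leq\epsilon$ such that, for every classifier $f$,
some classifier $f'$ satisfies
\[
 \mu\{f'\neq f\}\leq\epsilon
 \qquad\text{and}\qquad
 \A^\mu(f';\J')\leq\A^\mu_K(f;\J)+\epsilon .
\]
\end{theorem}

The left-hand side of the last inequality counts attacks by an unrestricted
adversary. The right-hand side can be estimated with $K$ rewrites per text, however
many paraphrases the text has. No covering condition is imposed on the candidates,
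and by Remark~\ref{rem:proxy} the pruned judge is again given by a proxy. The proof
yields a tower of exponentials of height $O(1/\epsilon)$ in $1/\tau$, so the
content of the theorem is that $K$ does not depend on $\X$ or on the models.

\begin{remark}[Both modifications are needed]
Take $L$ uniform slots with values $\pm1$, where $L$ is odd and large. First let
$\J$ accept $(x,x')$ when the two texts have the same majority or $x'=-x$. The
majority function has $\A^\mu_K\leq K2^{-L}$, whereas every $f'$ that is
$\epsilon$-close to it has $\A^\mu(f';\J)\geq1-2\epsilon$. So pruning is needed.

Next let $\J$ accept everything. After any pruning of mass $\epsilon$, a
$1-2\epsilon$ fraction of the texts retain acceptance probability at least $1/2$,
and hence exponentially many neighbours. Let $f$ equal $-1$ at each text
independently with probability $\epsilon/K$. In expectation,
$\A^\mu_K(f;\J)\leq2\epsilon$ and $\A^\mu(f;\J')\geq1-2\epsilon-o(1)$. So the
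correction is needed too.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

A well-chosen proxy can protect exponentially many independent tasks, and
exponentially many rewrites may be needed to expose the others.

\begin{proposition}[Optimality of the exponent]\label{prop:lower}
Let $t\in(0,1]$ and $n_t:=\lfloor\frac1{16}e^{1/(1024t)}\rfloor$. For every $n$
there is an $L$ such that the model with $L$ uniform binary slots, for which
$\tau=t/2$, has independent unbiased classifiers $f_1,\ldots,f_n$ with the
following properties.
\begin{enumerate}
\item[(a)] If $n\leq n_t$, some judge with $\alpha\geq15/16$ has
$\A^\nu(f_j)\leq1/8$ for all $j$.
\item[(b)] If $K\leq n_t$, the judge that accepts everything has
$\A^\nu_K(f_j)\leq1/8$ for all $j$.
\end{enumerate}
In either case, with $\epsilon=1/16$, inequality \eqref{eq:bits} forces $N\geq n/6$
and inequality \eqref{eq:linear} forces $D\geq n/2$.
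\end{proposition}

In (b) the number $n$ is arbitrary, so no bound independent of $L$ is possible
unless $K>n_t$. Thus, for $\epsilon=1/16$ and $\alpha\geq15/16$, the optimal values
of $N$ and $K$ in Theorem~\ref{thm:main} are $\exp(\Theta(1/\tau))$ as $\tau\to0$.

\begin{remark}[The role of the log-Sobolev inequality]
Take one slot with $2^\ell$ equally likely words, and let the judge accept only
identical texts. Then $\alpha\geq e^{-t}$, $\nu=\mu$, and every classifier has zero
attackability. Summing \eqref{eq:projection} over the Walsh basis gives
$D\geq(1-\epsilon)2^\ell$. Yet this chain has spectral gap $1$, and it satisfies
the modified log-Sobolev and reverse hypercontractive inequalities uniformly in
$\ell$ \citep{mos}. None of these weaker properties can replace \eqref{eq:lsi}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The local theory of \citet{source} measures the disagreement between a given proxy
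and a given target. Our results show that, under \eqref{eq:lsi}, such disagreement
is unavoidable across tasks. A proxy that tolerates a constant fraction of random
rewrites protects a bounded amount of information, and all classifiers robust under
it are close to readouts of the same embedding. This boundedness is also what
allows a finite search to stand in for the unrestricted adversary.

Several limitations should be noted. Inequality \eqref{eq:lsi} is a modelling
assumption that we have not tested on natural language, and a corpus with
well-separated topics will violate it. If the generator preserves $M$ topics and
satisfies \eqref{eq:lsi} within each, the proofs apply topic by topic: $N$ grows by
$\lceil\log_2M\rceil$, $D$ is multiplied by $M$, and $K$ is unchanged. The
constants are far too large to give numerical guarantees for a deployed system, and
we give no efficient construction of $\chi$, $\Psi$ or $\J'$.

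Two quantitative questions remain open. The optimal value of $\log D$ lies between
the orders $1/\tau$ and $1/\tau^2$, and we do not know whether the tower in
Theorem~\ref{thm:search} can be avoided.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:weak}}

Given a map $c$ on $\X$, let
$r=r(c(X),c(X')):=\E[\one_\J(X,X')\mid c(X),c(X')]$. Start with a constant $c$.
Suppose there are sets $S,S'$ with
\[
 \bigl|\E[(\one_\J-r)\one_S(X)\one_{S'}(X')]\bigr|>\kappa/4 .
\]
Append the two bits $\one_S,\one_{S'}$ to $c$. The same inequality holds with
$\one_\J$ replaced by the new conditional expectation $r'$, so
$\E r'^2-\E r^2=\E(r'-r)^2>\kappa^2/16$ by Cauchy--Schwarz. Since
$0\leq\E r^2\leq1$, the process stops after at most $16/\kappa^2$ steps. Pad $c$ to
$n_0$ bits and put $r_b:=r(b,c(\cdot))$.

Every $[-1,1]$-valued function is a difference of two convex combinations of
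indicators. Hence $|\E[(\one_\J-r)\psi(X)\phi(X')]|\leq\kappa$ for all
$[-1,1]$-valued $\psi$ and $\phi$. Take $\psi=\sign(T\phi-\widetilde T\phi)$.
\qed

\subsection{Proof of Proposition~\ref{prop:info}}

The argument has four steps. The first two bound energies at an intermediate time,
the third converts energy into information, and the fourth returns to time zero.
Write $\esum F:=\frac12\sum_{z,z'}\mu(z)Q(z,z')F(z,z')$, so that
$\mathcal E(\phi)=\esum(\phi(z)-\phi(z'))^2$. For each value $b$ taken by $c$, put
\[
 \pi_{b,s}:=P_s\one_{\{c=b\}} .
\]
By reversibility, $\pi_{b,s}(z)=\PP\{c(X)=b\mid X_s=z\}$. By irreducibility,
$\pi_{b,s}>0$ for $s>0$.

\emph{Step 1: energy of the cell probabilities.} The function
$s\mapsto\sum_b\langle\pi_{b,s},\log\pi_{b,s}\rangle$ is minus the conditional
entropy of $c(X)$ given $X_s$. It is continuous on $[0,t]$ with values in
$[-n_0,0]$. For $s>0$ its derivative is
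\[
 -\sum_b\esum\bigl(\pi_{b,s}(z)-\pi_{b,s}(z')\bigr)
 \bigl(\log\pi_{b,s}(z)-\log\pi_{b,s}(z')\bigr).
\]
Using $(u-v)(\log u-\log v)\geq4(\sqrt u-\sqrt v)^2$ and integrating,
\begin{equation}\label{eq:energy1}
 \int_0^t\sum_b\mathcal E\bigl(\sqrt{\pi_{b,s}}\bigr)\,ds\leq\frac{n_0}4 .
\end{equation}

\emph{Step 2: energy of the logarithmic scores.} This is the forward--backward
computation used for entropic interpolation \citep[see][]{leonard}. Fix $A$ and
$b$, and abbreviate $\pi=\pi_{b,s}$ and
\[
 u:=\exp(mg^A_{b,s})=1+(e^m-1)P_{t-s}(r_b\one_A).
\]
Then $\partial_s\pi=\mathcal L\pi$ and $\partial_su=-\mathcal Lu$. Put
$\Delta:=\log u(z')-\log u(z)$ and $\psi(y):=e^y-1-y$. By reversibility,
\[
 \frac d{ds}\langle\pi,\log u\rangle
 =\Bigl\langle\pi,\mathcal L\log u-\frac{\mathcal Lu}u\Bigr\rangle
 =-\esum\bigl[\pi(z)\psi(\Delta)+\pi(z')\psi(-\Delta)\bigr].
\]
Since $\psi(y)=y^2\int_0^1(1-v)e^{vy}\,dv$, Cauchy--Schwarz gives
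$\psi(y)\psi(-y)\geq y^4/4$. By the arithmetic--geometric mean inequality, the
bracket is at least $\sqrt{\pi(z)\pi(z')}\,\Delta^2$. Now sum over $b$. As
$\sum_b\pi_{b,s}=1$, the sum $\sum_b\langle\pi_{b,s},mg^A_{b,s}\rangle$ lies in
$[0,m]$. Integrating over $s$ and dividing by $m^2$ gives
\begin{equation}\label{eq:energy2}
 \int_0^t\sum_b\esum\sqrt{\pi_{b,s}(z)\pi_{b,s}(z')}\,
 \bigl(g^A_{b,s}(z)-g^A_{b,s}(z')\bigr)^2\,ds\leq\frac1m .
\end{equation}

\emph{Step 3: from energy to information.} We apply \eqref{eq:lsi} to square roots
of likelihoods, as is done to bound mutual information by Fisher information
\citep[see][]{aras}. Let $\mathbf g_{b,s}:=(g^{A_j}_{b,s})_{j\leq n}$ and
\[
 O_s:=\mathbf g_{c(X),s}(X_s)+\xi',
\]
where $\xi'$ is an independent standard normal vector in $\R^n$, with density
$\gamma_n$. Fix $s$ and suppress it in $\pi_{b,s}$ and $\mathbf g_{b,s}$. Given
$X_s=z$, the pair $(c(X),O_s)$ has density
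$\ell_{b,o}(z):=\pi_b(z)\gamma_n(o-\mathbf g_b(z))$ at $(b,o)$. Hence
\[
 I\bigl(X_s;c(X),O_s\bigr)=\sum_b\int\Ent(\ell_{b,o})\,do
 \leq\frac1\rho\sum_b\int\mathcal E\bigl(\sqrt{\ell_{b,o}}\bigr)\,do .
\]
Since $\int\sqrt{\gamma_n(o-v)\gamma_n(o-v')}\,do=e^{-|v-v'|^2/8}\geq1-|v-v'|^2/8$,
where $|\cdot|$ is the Euclidean norm,
\begin{align*}
 \int\Bigl(\sqrt{\ell_{b,o}(z)}-\sqrt{\ell_{b,o}(z')}\Bigr)^2do
 \leq{}&\Bigl(\sqrt{\pi_b(z)}-\sqrt{\pi_b(z')}\Bigr)^2\\
 &+\tfrac14\sqrt{\pi_b(z)\pi_b(z')}\,|\mathbf g_b(z)-\mathbf g_b(z')|^2 .
\end{align*}
Combining this with \eqref{eq:energy1}, and with \eqref{eq:energy2} for each $A_j$,
\begin{equation}\label{eq:midinfo}
 \frac1t\int_0^tI\bigl(X_s;c(X),O_s\bigr)\,ds
 \leq\frac1{4\tau}\Bigl(n_0+\frac nm\Bigr).
\end{equation}

\emph{Step 4: return to time zero.} Conditionally on $c(X)$, the variables
$X,X_s,O_s$ form a Markov chain. Therefore
\[
 I(X;O_s)\leq n_0+I\bigl(X_s;O_s\mid c(X)\bigr)
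 \leq n_0+I\bigl(X_s;c(X),O_s\bigr).
\]
Let $S$ be uniform on $[0,t]$ and independent of everything else, and put $O:=O_S$.
By \eqref{eq:midinfo}, $\tau\leq1$ and $m=k^2/\tau$,
\[
 I(X;O)\leq I(X;O\mid S)\leq\frac{2n_0}\tau+\frac n{4k^2}.
\]
By \eqref{eq:gh}, $\E[O\mid X]=\mathbf h(X):=(h_{A_j}(X))_{j\leq n}$. Each
coordinate of $O$ has conditional variance at most $5/4$. Let $\bar O$ be the
average of $k$ copies of $O$ that are conditionally independent given $X$ and
independent of the $\xi_j$. Then
\[
 I(X;\bar O)\leq kI(X;O),\qquad \E|\bar O-\mathbf h(X)|^2\leq\frac{5n}{4k}.
\]
Given $(X,\bar O)$, the vector $Z=(Z_1,\ldots,Z_n)$ is normal with mean
$\mathbf h(X)$ and identity covariance. The quantity $I(X;Z\mid\bar O)$ is at most
the expected relative entropy of this law with respect to the normal law with mean
$\bar O$ and identity covariance, which is $\frac12\E|\bar O-\mathbf h(X)|^2$. Thus
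\[
 I(X;Z)\leq I(X;\bar O)+I(X;Z\mid\bar O)
 \leq\frac{2kn_0}\tau+\frac n{4k}+\frac{5n}{8k},
\]
which proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:regularity}}

Choose, in this order,
\[
 k:=\lceil608/\epsilon^3\rceil,\qquad m:=k^2/\tau,\qquad
 \zeta:=\epsilon e^{-m}/8,\qquad \kappa:=\epsilon\zeta/2 .
\]
Apply Lemma~\ref{lem:weak} with this $\kappa$, and define $h_A$ by \eqref{eq:gh}.

\emph{Step 1: greedy selection.} Let $W$ be a $[0,1]$-valued random variable, $\xi$
an independent standard normal variable, and $\Phi$ its distribution function. By
data processing, Pinsker's inequality, and the bound $\Phi'\geq(2\pi e)^{-1/2}$ on
$[0,1]$,
\begin{equation}\label{eq:gain}
 I(W;W+\xi)\geq I\bigl(W;\one\{W+\xi>0\}\bigr)\geq2\Var\Phi(W)\geq\tfrac19\Var W .
\end{equation}
Suppose that $A_1,\ldots,A_n$ have been chosen, starting from $n=0$, and let
$Z=(Z_1,\ldots,Z_n)$ be as in Proposition~\ref{prop:info}. If some $A$ has
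$\E\Var(h_A(X)\mid Z)>18/k$, take it as $A_{n+1}$. By \eqref{eq:gain}, applied
conditionally on $Z$, each step adds at least $2/k$ to $I(X;Z)$. After $n$ steps,
Proposition~\ref{prop:info} gives $2n/k\leq2kn_0/\tau+n/k$. The process therefore
stops at some $n\leq2k^2n_0/\tau$, and then
\[
 \E\Var(h_A(X)\mid Z)\leq18/k\qquad\text{for every }A\subseteq\X .
\]

\emph{Step 2: rounding.} Let $\chi(x)$ be the vector $(h_{A_j}(x))_{j\leq n}$ with
each entry rounded down to a multiple of $1/(kn)$. If $n=0$, take $\chi$ constant.
The map $\chi$ can be encoded in $n\lceil\log_2(kn+1)\rceil$ bits. For a suitable
universal $C$, both this number and $1/\zeta$ are at most $N(\tau,\epsilon)$.

Let $Z':=\chi(X)+(\xi_j)_{j\leq n}$. Given $X$, the normal laws of $Z$ and $Z'$
have means within $1/k$ of each other, so their total variation distance is at most
$1/k$. Fix $A$ and write $\E[h_A(X)\mid Z]=F(Z)$ with $F$ taking values in $[0,1]$.
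Then $\E(h_A(X)-F(Z'))^2\leq19/k$. Since $Z'$ is a function of $\chi(X)$ and
independent noise, $\bar h_A:=\E[h_A\mid\chi]$ satisfies
\[
 \E(h_A-\bar h_A)^2\leq19/k .
\]

\emph{Step 3: thresholding.} Put $U(A):=\{\bar h_A\geq\epsilon/2\}$. By Markov's
inequality, outside a set of measure at most
$304/(k\epsilon^2)+\kappa/\zeta\leq\epsilon$ we have both
\[
 |h_A-\bar h_A|<\epsilon/4
 \qquad\text{and}\qquad
 |T\one_A-\widetilde T\one_A|\leq\zeta .
\]
Let $x$ be such a point, and use \eqref{eq:sandwich}. If $T\one_A(x)\geq\epsilon$,
then $h_A(x)\geq\epsilon-\zeta\geq3\epsilon/4$, so $x\in U(A)$. If
$T\one_A(x)\leq1/N\leq\zeta$, then $h_A(x)\leq2\zeta e^m=\epsilon/4$, so
$x\notin U(A)$. The two sets in \eqref{eq:container} are disjoint and lie in the
exceptional set, which proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}

Apply Lemma~\ref{lem:weak} with $\kappa=\sigma^2/8$, so that $n_0\leq C/\sigma^4$.
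Since $|Tg-\widetilde Tg|\leq2$, we have $\|Tg-\widetilde Tg\|_2\leq\sigma/2$. Put
$N':=N+n_0$, and let $\Gamma$ denote conditional expectation given $(\chi,c)$. Each
$r_bg$ is a function of $(\chi,c)$ bounded by $1$, so
\begin{equation}\label{eq:expand}
 \widetilde Tg=\sum_b\one_{\{c=b\}}\,P_t\Gamma(r_bg).
\end{equation}
It remains to approximate $P_t\Gamma$ by an operator of small rank.

Set $\omega:=\sigma2^{-n_0-2}$, $\lambda:=t^{-1}\log(1/\omega)$ and $q:=2N'$. Let
$\Pi$ be the spectral projection of $-\mathcal L$ onto $[0,\lambda]$, so that
$\|P_t(I-\Pi)\|_{\rm op}\leq\omega$. Choose $s$ with $e^{4\rho s}=q-1$. Each $v$ in
the range of $\Pi$ equals $P_sv'$ with $\|v'\|_2\leq e^{\lambda s}\|v\|_2$, so
\eqref{eq:hyper} gives $\|v\|_q\leq q^{\lambda/(4\rho)}\|v\|_2$. By H\"older's
inequality, every set $F$ then satisfies
$\|\Pi\one_F\|_2\leq q^{\lambda/(4\rho)}\mu(F)^{1-1/q}$. Summing over the at most
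$2^{N'}$ level sets $F$ of $(\chi,c)$, and using concavity, bounds the
Hilbert--Schmidt norm:
\[
 \|\Pi\Gamma\|_{\rm HS}^2=\sum_F\frac{\|\Pi\one_F\|_2^2}{\mu(F)}
 \leq q^{\lambda/(2\rho)}\sum_F\mu(F)^{1-2/q}
 \leq q^{\lambda/(2\rho)}2^{2N'/q}=2q^{\lambda/(2\rho)} .
\]
At most $2\omega^{-2}q^{\lambda/(2\rho)}$ singular values of $P_t\Pi\Gamma$
therefore exceed $\omega$. Hence $P_t\Gamma$ is within $2\omega$, in operator norm,
of an operator whose range $\mathcal V_0$ has at most that dimension.

Let $\mathcal V:=\sum_b\one_{\{c=b\}}\mathcal V_0$. By \eqref{eq:expand},
$\widetilde Tg$ is within $2^{n_0}\cdot2\omega=\sigma/2$ of $\mathcal V$. Finally,
\[
 \dim\mathcal V\leq2^{n_0+1}\omega^{-2}(2N')^{\log(1/\omega)/(2\tau)}
 \leq(N/\sigma)^{C/(\tau\sigma^4)} ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\delta:=\alpha\epsilon/27$. Apply Theorem~\ref{thm:regularity} with accuracy
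$\delta$ to obtain $N$, $\chi$ and $U(\cdot)$, and put $K:=\lceil N/\delta^2\rceil$.
By \eqref{eq:container}, every $A\subseteq\X$ satisfies
\begin{equation}\label{eq:miss}
 \E\bigl[\one_{U(A)^c}\,T\one_A\bigr]\leq2\delta .
\end{equation}
Given $f$, define, for $y\in\{-1,+1\}$,
\[
 G:=\{p_f\leq\delta/N\},\qquad B_y:=\{f=y\},\qquad A_y:=B_y\cap G .
\]
Outside $G$ we have $(1-p_f)^K\leq e^{-1/\delta}\leq\delta$. Hence
\begin{equation}\label{eq:unsafe}
 \E[a\one_{G^c}]\leq\alpha\A^\nu_K(f)+\delta .
\end{equation}

\emph{Proof of \eqref{eq:bits}.} Let $U_y:=U(A_y)$ and $U:=U_{+1}\cup U_{-1}$, and
let $g:=\one_{U_{+1}}-\one_{U_{-1}}$, which is a function of $\chi$. Since $T$ is
self-adjoint,
\[
 \langle\one_{B_{-y}},T\one_{A_y}\rangle=\langle\one_{A_y},p_f\rangle\leq\delta/N .
\]
By Markov's inequality, $\mu(B_{-y}\cap\{T\one_{A_y}>1/N\})\leq\delta$. Together
with \eqref{eq:container}, this gives $\mu(U_y\cap B_{-y})\leq2\delta$. Thus
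$g=f\one_U$ outside a set of measure at most $4\delta$, and
\[
 \E[a(f-g)^2]\leq\E[a\one_{U^c}]+16\delta .
\]
Now $a=T\one_{A_{+1}}+T\one_{A_{-1}}+T\one_{G^c}$ and
$\E\,T\one_{G^c}=\E[a\one_{G^c}]$. By \eqref{eq:miss},
$\E[a\one_{U^c}]\leq\E[a\one_{G^c}]+4\delta$. Using \eqref{eq:unsafe} and dividing
by $\alpha$ proves \eqref{eq:bits}.

\emph{Proof of \eqref{eq:linear}.} This time let $V_y:=U(B_y)$ and
$g:=\one_{V_{+1}}-\one_{V_{-1}}$. By \eqref{eq:miss},
\[
 \PP\{(X,X')\in\J,\ X\notin V_{f(X')}\}\leq4\delta .
\]
When $X\in V_{f(X')}$, we have $(f(X')-g(X))^2=\one_{V_{+1}\cap V_{-1}}(X)$. On
$A_y$ we have $T\one_{B_{-y}}\leq1/N$, so \eqref{eq:container} gives
$\mu(A_y\cap V_{-y})\leq\delta$, and hence
$\mu(G\cap V_{+1}\cap V_{-1})\leq2\delta$. It follows that
\[
 \E\bigl[\one_\J(X,X')\,(f(X')-g(X))^2\bigr]\leq\E[a\one_{G^c}]+18\delta .
\]
The roles of $X$ and $X'$ may be exchanged. The function $h:=Tg/a$ is the
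conditional mean of $g(X')$ given $X$ and acceptance. Thus $|h|\leq1$, and by
Jensen's inequality and \eqref{eq:unsafe},
\begin{equation}\label{eq:smoothed}
 \E[a(f-h)^2]\leq\alpha\A^\nu_K(f)+19\delta .
\end{equation}

Let $\mathcal V$ be given by Lemma~\ref{lem:rank} with $\sigma=\delta^2$. Choose
$\Psi$ so that its coordinates span
$\{\one_{\{a\geq\delta^2\}}\,v/a:v\in\mathcal V\}$. This space does not depend on
$f$, and its dimension is at most $\exp(C/(\tau^2\delta^{14}))$. Take
$v\in\mathcal V$ with $\|Tg-v\|_2\leq\delta^2$, and put
$\hat h:=\one_{\{a\geq\delta^2\}}\,v/a$. Splitting according to whether
$a<\delta^2$,
\[
 \E[a(h-\hat h)^2]\leq\delta^2+\delta^{-2}\|Tg-v\|_2^2\leq2\delta^2 .
\]
Since $\E[a(f-h)^2]\leq4$, the triangle inequality in $L^2(a\mu)$ gives
$\E[a(f-\hat h)^2]\leq\E[a(f-h)^2]+8\delta$. By \eqref{eq:smoothed} this is at most
$\alpha\A^\nu_K(f)+27\delta$. Dividing by $\alpha$ proves \eqref{eq:linear}. \qed

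\subsection{Proof of Corollary~\ref{cor:attack}}

For (a), let $v$ be a unit vector in $L^2(\nu)$. By Bessel's inequality in
$L^2(\mu)$ and $a\leq1$,
\[
 \sum_j\langle f_j,v\rangle_\nu^2=\sum_j\langle f_j,av/\alpha\rangle^2
 \leq\E[a^2v^2]/\alpha^2\leq1/\alpha .
\]
Summing over an orthonormal basis of the range of $\Pi_\Psi$ gives
$\sum_j\|\Pi_\Psi f_j\|^2_{L^2(\nu)}\leq D/\alpha$. Now apply
\eqref{eq:projection}.

For (b), let $f_w:=\sign(w^\top e_M)$. If $u$ is the cosine between $e_M(x)$ and
$e_M(x')$, the kernel $\E_w[f_w(x)f_w(x')]$ equals $\frac2\pi\arcsin u$, which has
absolute value at most $|u|$. Let $\Sigma$ be the integral operator with this
kernel on $L^2(\nu)$. Since $\nu\leq\mu/\alpha$, we have
$\|\Sigma\|_{\rm HS}^2\leq1/(\alpha^2d_{\rm eff})$. Also
\[
 \E_w\|\Pi_\Psi f_w\|^2_{L^2(\nu)}=\operatorname{tr}(\Pi_\Psi\Sigma)
 \leq\sqrt D\,\|\Sigma\|_{\rm HS},
\]
and \eqref{eq:projection} completes the proof. \qed

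\subsection{Proof of Corollary~\ref{cor:learn}}

Write $\err(f):=\PP\{f(X)\neq Y\}$, and let $\widehat{\err}$ be its empirical
version. Since $x\in\mathcal N(x)$,
\[
 \max\{\err(f),\A^\nu(f)\}\leq R(f)\leq\err(f)+\A^\nu(f).
\]
For each $f$ choose a minimiser $w_f$ in \eqref{eq:linear} and put
$s_f:=\sign(w_f^\top\Psi)$. Then $\nu\{s_f\neq f\}\leq\A^\nu(f)+\epsilon$. The
classifiers $s_f$ lie in a class of VC dimension at most $D$. By uniform
convergence for VC classes \citep[Chapter~4]{ab}, with probability at least
$1-\beta$,
\[
 \sup_f|\widehat{\err}(s_f)-\err(s_f)|\leq u:=C\sqrt{\frac{D+\log(1/\beta)}n} .
\]
Let $\hat f$ minimise $\widehat{\err}(s_f)+2\A^\nu(f)$. On the event above, for
every $f$,
\begin{align*}
 R(\hat f)&\leq\err(s_{\hat f})+2\A^\nu(\hat f)+\epsilon
 \leq\err(s_f)+2\A^\nu(f)+\epsilon+2u\\
 &\leq\err(f)+3\A^\nu(f)+2\epsilon+2u\leq4R(f)+2\epsilon+2u .
\end{align*}
This is the stated bound. \qed

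\subsection{Proof of Theorem~\ref{thm:search}}

The proof combines Theorem~\ref{thm:regularity} with a pigeonhole argument over
scales, of the kind used for strong regularity by \citet{afks}. Put
$\delta:=\epsilon/25$, $l^*:=\lceil4/\delta\rceil$ and $\theta_0:=\delta$. For
$0\leq l<l^*$ define
\[
 N_l:=N(\tau,\theta_l/2),\qquad M_l:=2^{4\cdot2^{N_l}},\qquad
 \theta_{l+1}:=\frac{\theta_l}{2l^*M_lN_l}.
\]
Let $K:=\lceil1/(\delta\theta_{l^*})\rceil$, which depends only on $\tau$ and
$\epsilon$. Let $U_l(\cdot)$ be given by Theorem~\ref{thm:regularity} with accuracy
$\theta_l/2$.

A \emph{configuration} is a quadruple of sets $(A_{+1},B_{-1},A_{-1},B_{+1})$ with
$B_{+1}\cup B_{-1}=\X$. The entries $A_y$ and $B_{-y}$ are called \emph{partners}.
The \emph{size} of the configuration is the sum of the measures of its entries, and
its \emph{cost} is $\sum_y\langle\one_{A_y},T\one_{B_{-y}}\rangle$. It is
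\emph{closed at level $l$} if its cost is at most $\theta_{l+1}$ and each entry
$S$, with partner $S'$, satisfies
\begin{equation}\label{eq:closed}
 \mu\bigl(\{T\one_{S'}<\theta_l/2\}\setminus S\bigr)\leq\delta .
\end{equation}

\emph{Step 1: enlargement to a closed configuration.} Consider a configuration of
cost at most $\theta_{l^*}$. Let $v_l$ be the largest size of a configuration that
contains it entrywise and has cost at most $\theta_l$. Since
$4\geq v_0\geq\dots\geq v_{l^*}\geq0$, some $l<l^*$ has $v_l-v_{l+1}\leq\delta$.
Take a configuration attaining $v_{l+1}$. Adding the set
$\{T\one_{S'}<\theta_l/2\}$ to one entry $S$ leaves the cost at most
$\theta_{l+1}+\theta_l/2\leq\theta_l$. It therefore increases the size by at most
$\delta$, which is \eqref{eq:closed}. So the original configuration is contained in
one that is closed at level $l$.

\emph{Step 2: closed configurations have few types.} Let $S,S'$ be partners in a
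configuration closed at level $l$. By Markov's inequality,
\[
 \mu\bigl(S\cap\{T\one_{S'}>1/N_l\}\bigr)\leq N_l\theta_{l+1}\leq\delta .
\]
Combining this with \eqref{eq:closed} and with \eqref{eq:container} for $S'$,
\[
 \mu\bigl(S\,\triangle\,U_l(S')^c\bigr)\leq2\delta+\theta_l/2\leq3\delta .
\]
Call the quadruple of sets $U_l(S')$ the \emph{type} of the configuration. There
are at most $M_l$ types at level $l$. Two closed configurations of the same level
and type differ in measure at most $6\delta$ in each entry.

\emph{Step 3: pruning.} For each level and each type that occurs, choose one closed
representative $(\hat A_{+1},\hat B_{-1},\hat A_{-1},\hat B_{+1})$. Obtain $\J'$
from $\J$ by deleting, for every representative and both values of $y$, the
off-diagonal pairs in $\hat A_y\times\hat B_{-y}$ and in
$\hat B_{-y}\times\hat A_y$. Then $\J'$ is a judge, and the deleted mass is at most
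$\sum_{l<l^*}2M_l\theta_{l+1}\leq\delta$.

\emph{Step 4: correction.} Given $f$, let $G:=\{p_f\leq\theta_{l^*}\}$,
$B_y:=\{f=y\}$ and $A_y:=B_y\cap G$. These sets form a configuration of cost
$\E[\one_Gp_f]\leq\theta_{l^*}$. By Steps~1 and~2, some representative satisfies
\[
 \mu(A_y\setminus\hat A_y)\leq6\delta,\qquad
 \mu(B_y\setminus\hat B_y)\leq6\delta\qquad(y=\pm1).
\]
Put $f'(x):=f(x)$ if $x\in\hat B_{f(x)}$, and $f'(x):=-f(x)$ otherwise. Then
$\mu\{f'\neq f\}\leq12\delta$. Since $\hat B_{+1}\cup\hat B_{-1}=\X$, every $x$
lies in $\hat B_{f'(x)}$.

Suppose that $x\in\hat A_y$ and $f'(x)=y$. Any $x'\neq x$ with $(x,x')\in\J'$ lies
outside $\hat B_{-y}$, so $f'(x')=y$. Hence $f'$ is attackable under $\J'$ only on
$G^c\cup\{f'\neq f\}\cup\bigcup_y(A_y\setminus\hat A_y)$, a set of measure at most
$\mu(G^c)+24\delta$. Outside $G$ we have $(1-p_f)^K\leq e^{-1/\delta}\leq\delta$,
so $\mu(G^c)\leq\A^\mu_K(f;\J)+\delta$. This proves the theorem. \qed

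\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\gamma:=1/16$. Take $L=n\ell$ slots with values $\pm1$, where $\ell$ is odd,
and divide them into $n$ blocks of length $\ell$. Let $m_j(x)$ be the sum over
block $j$ divided by $\sqrt\ell$, and let $f_j:=\sign m_j$. These classifiers are
independent and unbiased. As $\ell\to\infty$, the pair $(m_j(X),m_j(X'))$ converges
in law to a pair of standard normal variables with correlation $e^{-t}$, whose
difference has variance at most $2t$. A standard normal $\xi$ satisfies
$\PP\{|\xi|\leq z\}<z$ and $\PP\{|\xi|>z\}<e^{-z^2/2}$ for $z>0$. Hence, for large
$\ell$,
\[
 \mu\{|m_j|\leq\gamma\}\leq\gamma,\qquad
 \PP\{|m_j(X)-m_j(X')|>\gamma\}\leq e^{-\gamma^2/(4t)} .
\]
Note that $n_te^{-\gamma^2/(4t)}\leq\gamma$.

For (a), accept $(x,x')$ when $|m_j(x)-m_j(x')|\leq\gamma$ for all $j$. A union
bound gives $\alpha\geq1-\gamma$. An accepted flip of $f_j$ at $x$ requires
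$|m_j(x)|\leq\gamma$, so $\A^\nu(f_j)\leq\gamma+(1-\alpha)\leq2\gamma$. For (b) we
have $\nu=\mu$, and a union bound over the $K$ rewrites gives
$\A^\nu_K(f_j)\leq\gamma+Ke^{-\gamma^2/(4t)}\leq2\gamma$.

In either case, \eqref{eq:bits} with $\epsilon=\gamma$ implies that each $f_j$ is
predicted from $\chi$ with error probability at most $3\gamma$ under $\nu$, and so
at most $4\gamma=1/4$ under $\mu$. By Fano's inequality and independence,
$N\geq n(1-H_2(1/4))\geq n/6$, where $H_2$ is the binary entropy in bits. The proof
of Corollary~\ref{cor:attack}(a) uses only \eqref{eq:linear}, and it gives
$D\geq\alpha n(1-3\gamma)\geq n/2$. \qed

\end{document}
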